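\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\un}{\mathrm u}
\newcommand{\Ba}{\mathrm B_a}
\newcommand{\bl}{\mathsf b}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\arcosh}{arcosh}

\title{\bf Sharp sampling thresholds in functional linear models with
infinitely smoothing stationary regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a Sobolev slope function when the regressor is
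periodic and second order stationary, with eigenvalues of known order
$\exp(-2\tau|j|^{2a})$. For completely observed curves Johannes (2009)
obtained the minimax prediction rate $n^{-1}(\log n)^{1/(2a)}$. We determine
how far complete observation can be relaxed. Each of the $n$ curves is read,
without error, at only $k$ points, and fourth moments are bounded. For every
$a>0$ we compute the exact exponent of the minimax prediction risk under the
best sequential choice of the points. It increases from $1/2$ to $1$, and it
reaches $1$ when $k$ is asymptotic to
\[
\frac{\Gamma(a+\frac12)}{\sqrt\pi\,\Gamma(a)}\log n,\qquad
\frac{\log n}{\tau\sum_{j\in\Z}\sech(j\tau)},\qquad
2\Bigl(\frac{\log n}{2\tau}\Bigr)^{1/(2a)}
\]
for $a<1/2$, $a=1/2$ and $a>1/2$, respectively. Independent uniform points
achieve this threshold only if $a>1/2$. For uniform points, $a=1/2$ and slopes
of smoothness at least $1/2$, we find the order of the risk for all $n$ and all
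$k\ge2$: each eigenvalue is multiplied by a tail probability of an explicit
random walk. We also obtain the exact asymptotic minimax constant for
derivative estimation.
\end{abstract}

\section{Introduction}
In the functional linear model a scalar response depends on a random function
$X$ through
\begin{equation}\label{model}
Y=\langle\beta,X\rangle+\sigma\epsilon,\qquad\sigma>0,
\end{equation}
and the slope $\beta$ is to be estimated from $n$ independent copies of
$(Y,X)$. The slope solves the normal equation $\E[YX]=T\beta$, where $T$ is
the covariance operator of $X$. This equation is ill-posed, and the attainable
accuracy depends on the decay of the eigenvalues of $T$ (Hall and Horowitz,
2007; Cardot and Johannes, 2010).

Johannes (2009) treats stationary regressors whose covariance operator is
diagonal in the Fourier basis. A distinctive part of his paper is the
\emph{infinitely smoothing} case, in which the eigenvalues are of order
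$\exp(-2\tau|j|^{2a})$. There the prediction rate is $n^{-1}(\log n)^{1/(2a)}$,
which is almost parametric. His Remark 4.3 points out that the model is only
as hard as the inversion of $T^{1/2}$, not of $T$; see also Meister (2011). In
the infinitely smoothing case an inversion of $T$ would give a prediction rate
of only $n^{-1/2+o(1)}$.

The rate of Johannes is optimal, but it presupposes that the curves are
observed completely. Crambes, Kneip and Sarda (2009) and Zhou, Yao and Zhang
(2023) give numbers of readings per curve, growing like powers of $n$, that
suffice for the complete-data rates in their settings. Minimax theory for
noisy readings has been developed by Yan and Yao (2026a, 2026b); see also
Sphabmixay (2026). To our knowledge this theory concerns polynomially decaying
eigenvalues and determines sampling thresholds only in order of magnitude. We
know of no lower bound that quantifies the number of exact readings needed in
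the infinitely smoothing case.

In this paper each curve is read exactly at $k$ points. The points may depend
on the response and on all earlier readings. We show that the minimax
prediction risk is $n^{-\vartheta+o(1)}$ and compute the exponent $\vartheta$
for every $a>0$. It describes the whole passage from the inversion of $T$ to
the inversion of $T^{1/2}$. Take for example the weights of Johannes with
$a=1/2$, which correspond to $\tau=1$, and let $k\sim c\log n$. His rate
$n^{-1}\log n$ can be retained if $c>c^*=0.3182\ldots$, whereas for $c<c^*$
every procedure loses a power of $n$. With independent uniform points the
threshold is $c=1$. For $a<1/2$ the contrast is larger. A cluster of
$O(\log n)$ readings gives $n^{-1+o(1)}$, while uniform points give only
$n^{-1/2+o(1)}$ as long as $k=o((\log n)^{1/(2a)})$.

Standard arguments reduce the problem to the fraction of the variance of a
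Fourier coefficient that $k$ readings can explain. The main work is to evaluate
this fraction. For $a=1/2$ we express it through the Fourier coefficients of a
Blaschke product, and for uniform points these lead to a random walk. For
$a<1/2$ we show that exponential sums with $k$ arbitrary real frequencies
satisfy, up to a factor $e^{o(k)}$, the weighted Bernstein--Walsh inequality of
polynomials of degree $k$. Hence no configuration has a better exponent than a
single cluster.

Several ingredients are borrowed. Blaschke products are classical in the
optimal recovery of analytic functions (Fisher and Micchelli, 1980; Osipenko,
2000), and Szehr and Zarouf (2020) study the Fourier coefficients of their
powers in the disc. The potential theory for polynomials is found in Saff and
Totik (1997), and we use the representation of an external field by Green
functions due to Buyarov and Rakhmanov (1999). The passage from an exponential
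sum to a rational function is standard for Tur\'an-type inequalities (Nazarov,
1993). Erd\'elyi, Musco and Musco (2020) bound exponential sums under Gaussian
and Laplace weights, without sharp constants. Our estimator combines the
quotient used by Johannes with predicted scores (Yao, M\"uller and Wang, 2005),
made unbiased by randomization as in Hazan and Koren (2012).

Section 2 states the assumptions. Section 3 gives bounds for general weights
and the random walk formula. Section 4 contains the exponents, thresholds and
constants. The proofs are in the Appendix.

\section{Notations and basic assumptions}
\paragraph{Second order stationarity.}
We work on the circle $\T=\mathbb R/2\pi\Z$. Integrals over $\T$, including the
one in \eqref{model}, refer to the uniform probability measure. Let
$e_j(t)=e^{ijt}$, $j\in\Z$, and let $f_j$ denote the Fourier coefficients of
$f$. The regressor is real and centered, and
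$\E X_j\overline{X_l}=\lambda_j\mathbf 1\{j=l\}$. This is the circular model of
Comte and Johannes (2010). Periodicity is also needed for the diagonalization
in Johannes (2009), although it is not stated there.

\paragraph{Regularity conditions and moments.}
For a weight sequence $w$ put $\|f\|_w^2=\sum_{j\in\Z}w_j|f_j|^2$.

\begin{assumption}\label{ass}
The sequences $\omega,\gamma,\upsilon$ are positive, even in $j$, and equal to
one at $j=0$. As functions of $|j|$, the sequences $\gamma$ and $\gamma/\omega$
are nondecreasing and $\upsilon$ is nonincreasing. Moreover
$\sum_j\upsilon_j^{1/2}<\infty$. We write $\Lambda=\sum_j\upsilon_j$.
\end{assumption}

This assumption is in force throughout. Fix $\rho,\sigma>0$, $d\ge1$ and
$\eta\ge3$. Let $\mathcal P$ be the class of models \eqref{model} in which
$\epsilon$ is centered, has variance one and is uncorrelated with $X$, and
\[
\|\beta\|_\gamma^2\le\rho,\qquad 1/d\le\lambda_j/\upsilon_j\le d,\qquad
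\E|X_j|^4\le\eta\lambda_j^2,\qquad \E\epsilon^4\le\eta .
\]
The Fourier series of $X$ then converges absolutely almost surely, so point
values are well defined. The class is known to the statistician, and the
$\lambda_j$ are not. In the statements of Section 3, constants $C$ and those
implicit in $\asymp$ depend only on $\upsilon,d,\eta,\rho,\sigma$.

\paragraph{Sampling schemes.}
A \emph{sequential scheme} treats the $n$ curves in turn. For each curve the
response is revealed first. Then $k$ points are chosen one after the other, and
the exact value of the curve is revealed at each. Every point may depend on all
data seen so far and on auxiliary randomness. In the \emph{uniform scheme} all
points are independent, uniform on $\T$, and independent of the sample. Let
\[
R^{\un}(n,k)=\inf_{\widetilde\beta}\sup_{\mathcal P}
\E\|\widetilde\beta-\beta\|_\omega^2
\]
be the minimax risk of the uniform scheme. Let $R^*(n,k)\le R^\un(n,k)$ be the
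infimum of the minimax risks of all sequential schemes. The symbol $\bullet$
stands for either $*$ or $\un$.

\paragraph{Explained variance.}
Let $H$ be the Hilbert space with norm $\|\cdot\|_H=\|\cdot\|_{1/\upsilon}$. It
has the orthonormal basis $u_j=\upsilon_j^{1/2}e_j$ and the reproducing kernels
$K_t=\sum_j\upsilon_je_j(\cdot-t)$. For a finite nonempty $S\subset\T$ let $P_S$
be the orthogonal projection onto the span of $\{K_t:t\in S\}$, and put
\begin{equation}\label{defr}
r_j(S):=\|P_Su_j\|_H^2
=\upsilon_j\min\{\|f\|_H^2: f=e_j\text{ on }S\}
=\max_{\mu}\frac{\upsilon_j|\mu(e_j)|^2}{\sum_l\upsilon_l|\mu(e_l)|^2}.
\end{equation}
Here $\mu$ runs over the nonzero complex measures on $S$. If $\lambda=\upsilon$,
then $r_j(S)$ is the fraction of the variance of $X_j$ explained linearly by
the readings on $S$. It is even in $j$, increases with $S$, is unchanged by
rotations of $S$, and satisfies $\upsilon_j/\Lambda\le r_j(S)\le1$. With
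independent uniform points $t_1,\dots,t_k$ we define
\[
r_j^*(k)=\sup_{|S|\le k}r_j(S),\qquad r_j^\un(k)=\E\,r_j(\{t_1,\dots,t_k\}).
\]

\section{Optimality in the general case}
For a positive sequence $r=(r_j)_{j\ge0}$ let
\[
\delta_n(r)=\inf_{m\ge0}\Bigl\{\frac{\omega_m}{\gamma_m}
+\sum_{0\le j<m}\frac{\omega_j}{n\upsilon_jr_j}\Bigr\}.
\]
The choice $r\equiv1$ gives the rate for completely observed curves.

\paragraph{The lower bound.}
The following bounds hold already for a Gaussian regressor with known
eigenvalues $\lambda=\upsilon$ and an independent Gaussian error.

\begin{theo}\label{lower}
For all $n,k\ge1$ we have $R^\bullet(n,k)\ge\delta_n(r^\bullet(k))/C$. Moreover,
for every $j\ge0$ with $\rho\upsilon_j\le\sigma^2/4$,
\begin{equation}\label{two}
R^\bullet(n,k)\ge\rho\,\frac{\omega_j}{\gamma_j}
\Bigl(1-C\sqrt{n\upsilon_jr_j^\bullet(k)}\Bigr).
\end{equation}
\end{theo}

\paragraph{The upper bound.}
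Let $k\ge2$. An \emph{invariant scheme} reads each curve on a set
$S=S'\cup\{t\}$. Here $S'$ is a random set of $k-1$ points with a rotation
invariant law, and $t$ is uniform and independent of $S'$. The pair $(S',t)$ is
drawn afresh for each curve, independently of the sample. The uniform scheme is
invariant. So is the \emph{cluster scheme}, in which $S'$ is a uniform rotation
of $\{0,h,\dots,(k-2)h\}$ for a small $h>0$.

Put $\bar r_j=\E r_j(S)$ and $\bar r_j'=\E r_j(S')$. Let $\mu_{j,S}$ be the
measure on $S$ with $\mu_{j,S}(f)=\langle f,P_Su_j\rangle_H$ for $f\in H$, and set
\[
U_j=\upsilon_j^{1/2}\mu_{j,S}(X)/\bar r_j,\qquad
U_j'=\upsilon_j^{1/2}\mu_{j,S'}(X)/\bar r_j'.
\]
Let $\widehat g_j$ and $\widehat\lambda_j$ be the sample means of $YU_j$ and
$\Re\{X(t)e_j(t)U'_j\}$. Our estimator is
\begin{equation}\label{est}
\widehat\beta=\sum_{|j|<m}
\frac{\widehat g_j}{\max(\widehat\lambda_j,\upsilon_j/d)}\,e_j .
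\end{equation}

\begin{theo}\label{upper}
For every invariant scheme and every $m\ge0$,
\[
\sup_{\mathcal P}\E\|\widehat\beta-\beta\|_\omega^2
\le\rho\,\frac{\omega_m}{\gamma_m}
+C\sum_{0\le j<m}\frac{\omega_j}{n\upsilon_j}
\Bigl(\frac1{\bar r_j}+\frac1{\gamma_j\bar r_j'}\Bigr).
\]
\end{theo}

\paragraph{Analytic regressors at uniform points.}
For geometrically decaying eigenvalues the two bounds can be evaluated, and
they match.

\begin{theo}\label{walk}
Let $\upsilon_j=e^{-2\tau|j|}$ with $\tau>0$, and let $\gamma_j\ge1+|j|$. Let
$W_k$ be a sum of $k$ independent variables whose law is proportional to
\begin{equation}\label{step}
e^{2\tau\nu}/\sinh^2(2\tau\nu),\qquad\nu\in\Z+\tfrac12 .
\end{equation}
Then, uniformly in $n\ge1$ and $k\ge2$,
\[
R^\un(n,k)\asymp\inf_{m\ge0}\Bigl\{\frac{\omega_m}{\gamma_m}
+\sum_{0\le j<m}\frac{\omega_j}{n\,\upsilon_j\,P(W_k\ge j)}\Bigr\}.
\]
\end{theo}

\begin{rem}
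The steps have mean $1/2$. Frequencies below the Nyquist frequency $k/2$ are
therefore estimated as well as from complete curves, up to a constant. Higher
frequencies are governed by the upper tail of the walk.
\end{rem}

\section{Mean prediction error and derivative estimation}
In this section
\[
\upsilon_j=\exp(-2\tau|j|^{2a}),\qquad\gamma_j=(1+|j|)^{2p},\qquad
m_n=\Bigl(\frac{\log n}{2\tau}\Bigr)^{1/(2a)},
\]
with $a,\tau>0$ and $p\ge0$. This is the exponential case of Johannes (2009),
with the weights indexed by frequency. We suppose that $k=k(n)\ge2$ satisfies,
for some $c\in[0,\infty)$,
\begin{equation}\label{scale}
k/\log n\to c\quad\text{if }a\le\tfrac12,\qquad
k/(2m_n)\to c\quad\text{if }a>\tfrac12 .
\end{equation}
We define exponents $\vartheta^*,\vartheta^\un\in[\frac12,1]$ as follows.
\begin{itemize}
\item[(i)] Let $a<1/2$. Put $\Ba=\sqrt\pi\,\Gamma(a)/\Gamma(a+\frac12)$,
$A(z)=\arcosh\max(z,1)$ and
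\[
I_c(x)=2\int_c^\infty A\Bigl(\bigl(x/(\Ba l)\bigr)^{1/(2a)}\Bigr)\,dl .
\]
Then $\vartheta^*$ is the unique solution of $\vartheta+I_c(\vartheta)=1$, and
$\vartheta^\un=1/2$.
\item[(ii)] Let $a=1/2$. For $|y|<\tau$ put
\begin{equation}\label{defG}
G(t,y)=y+2\sum_{j\ge1}\frac{\sinh(jy)\cos(jt)}{j\cosh(j\tau)},\quad
L^*(y)=G(0,y),\quad L^\un(y)=\log\int_\T e^{G(t,y)}dt .
\end{equation}
Then
\[
\vartheta^\bullet=\inf_{0\le y<\tau}\frac{\tau\,(1+cL^\bullet(y))}{\tau+y}.
\]
\item[(iii)] Let $a>1/2$. Then
$\vartheta^*=\vartheta^\un=\min\{1,(1+c^{2a})/2\}$.
\end{itemize}

\paragraph{Mean prediction error.}
For $\omega=\upsilon$ the risk equals the mean prediction error
$\E\langle T(\widehat\beta-\beta),\widehat\beta-\beta\rangle$ up to a factor $d$.

\begin{theo}\label{pred}
Let $\omega=\upsilon$ and assume \eqref{scale}. Then
\[
R^*(n,k)=n^{-\vartheta^*+o(1)},\qquad R^\un(n,k)=n^{-\vartheta^\un+o(1)}.
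\]
The estimator \eqref{est} attains the exponent $\vartheta^*$ with a cluster
scheme if $a\le1/2$, and with the uniform scheme if $a>1/2$. If $a<1/2$, then
$R^\un(n,k)=n^{-1/2+o(1)}$ holds whenever $2\le k=o(m_n)$.
\end{theo}

\begin{rem}\label{thr}
Let us see when the exponent equals one. In case (i), $I_c(1)=0$ if and only if
$c\ge1/\Ba$. In case (ii), $L^\bullet$ is convex on $[0,\tau)$ and vanishes at
zero, so $\vartheta^\bullet=1$ if and only if $c\tau(L^\bullet)'(0)\ge1$. For
uniform points this reads $c\ge1/\tau$. For the best scheme it reads
\[
c\ge c^*:=\Bigl(\tau\sum_{j\in\Z}\sech(j\tau)\Bigr)^{-1}
=\Bigl(\pi\sum_{l\in\Z}\sech(\pi^2l/\tau)\Bigr)^{-1},
\]
where the identity is Poisson summation. Thus $c^*<1/\pi$ however small $\tau$
is. In case (iii) the condition is $c\ge1$. At $c=0$ all exponents equal $1/2$.
\end{rem}

For $a=1/2$ the logarithmic factor can be recovered as well, and for uniform
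points we can locate the threshold to second order.

\begin{prop}\label{fine}
Let $a=1/2$ and $\omega=\upsilon$.
\begin{itemize}
\item[(i)] If $k/\log n\to c>c^*$, then $R^*(n,k)\asymp n^{-1}\log n$.
\item[(ii)] Let $p\ge1/2$ and $\kappa^2=\tau^{-1}\sum_{j\ne0}\sech^2(j\tau)$.
Suppose that, for some $v>0$,
\[
k=\tau^{-1}\log n-(v+o(1))\,\kappa\sqrt{\log n\,\log\log n}.
\]
Then $R^\un(n,k)\asymp n^{-1}\log n$ if $v<1$, and
$R^\un(n,k)=n^{-1}(\log n)^{(1+v^2)/2+o(1)}$ if $v\ge1$.
\end{itemize}
\end{prop}

\paragraph{Estimation of the derivatives.}
The weights $\omega_j=(1+|j|)^{2s}$ measure the error in the derivatives up to
order $s$. Johannes (2009, Remark 4.3) observes that under this loss the
difference between $T$ and $T^{1/2}$ affects only the constant. The next result
identifies the constant.

\begin{theo}\label{deriv}
Let $\omega_j=(1+|j|)^{2s}$ with $0\le s<p$, and assume \eqref{scale}. Then
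\[
R^\bullet(n,k)=(\rho+o(1))
\Bigl(\frac{\vartheta^\bullet\log n}{2\tau}\Bigr)^{-(p-s)/a}.
\]
\end{theo}

\begin{rem}
The budget $k$ applies to each curve, not on average. The lower bounds remain
valid if independent noise is added to the readings, but the upper bounds use
exact values. We have not determined the factor $n^{o(1)}$ for $a\ne1/2$, nor
the exponent of the uniform scheme for $a<1/2$ and $k\asymp m_n$.
\end{rem}

\appendix
\section{Appendix}
\subsection{Proofs of Section 3}
We use Lemmas \ref{tv} and \ref{blaschke}, which are proved at the end of this
subsection.

\paragraph{Proof of the lower bound.}
Let $X$ be Gaussian with $\lambda=\upsilon$, and let $\epsilon$ be standard
normal and independent of $X$. Write $X(t)=\xi(K_t)$, where $\xi$ is an
isonormal Gaussian process on the real functions in $H$. Put $\varphi_0=1$ and
$\varphi_j=\sqrt2\cos(j\,\cdot)$ for $j\ge1$. The functions
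$h_j=\upsilon_j^{1/2}\varphi_j$ are orthonormal in $H$, and
$\|P_Sh_j\|_H^2\le2r_j(S)$. The slope
$\beta=\sum_{j\ge0}\theta_j\upsilon_j^{-1/2}\varphi_j$ gives
$\langle\beta,X\rangle=\xi(\theta)$ with $\theta=\sum_j\theta_jh_j$. We restrict
$\theta$ to a box
\begin{equation}\label{box}
|\theta_j|\le\upsilon_j^{1/2}b_j,\qquad\text{where}\quad
\sum_j\gamma_jb_j^2\le\rho,\quad\sum_j\upsilon_jb_j^2\le\sigma^2/4,
\end{equation}
and only finitely many $b_j\ge0$ are nonzero. All these models lie in
$\mathcal P$.

\begin{proof}[Proof of Theorem \ref{lower}]
Write $r_j=r_j^\bullet(k)$. Average the risk over the vertices of the box, and
for each $j$ pair the vertices that differ only in coordinate $j$. Since
$(z-b)^2+(z+b)^2\ge2b^2$, Lemma \ref{tv} gives Assouad's bound
\[
R^\bullet(n,k)\ge\sum_j\omega_jb_j^2\bigl(1-Cb_j\sqrt{n\upsilon_jr_j}\bigr).
\]
A single coordinate with $b_j^2=\rho/\gamma_j$ yields \eqref{two}.

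Next put $q_j=1/(n\upsilon_jr_j)$, and let $m$ be the first index with
$\sum_{j\le m}\gamma_jq_j>1$. Take $b_j^2=c_0q_j$ for $j<m$ and
$b_m^2=c_0\min(q_m,1/\gamma_m)$. If the constant $c_0$ is small enough, then
\eqref{box} holds and
\[
R^\bullet(n,k)\ge\frac{c_0}2
\Bigl\{\sum_{j<m}\omega_jq_j+\omega_m\min(q_m,1/\gamma_m)\Bigr\}.
\]
Since $\omega/\gamma$ is nonincreasing, the choice of $m$ shows that the
expression in braces is at least $\omega_m/\gamma_m$. Hence it is at least
$\delta_n(r)/2$.
\end{proof}

\paragraph{Proof of the upper bound.}
\begin{proof}[Proof of Theorem \ref{upper}]
A rotation of $S$ by $h$ multiplies $\langle P_Su_l,u_j\rangle_H$ by
$e^{i(l-j)h}$. Thus
\[
\mu_{j,S+h}(X)=\sum_l\upsilon_l^{-1/2}X_l\,\langle P_Su_l,u_j\rangle_H\,e^{i(l-j)h}.
\]
Averaging first over $h$ and then over $S$ gives $\E[U_j\mid X,Y]=X_j$ and
\[
\E[|U_j|^2\mid X,Y]=\frac{\upsilon_j}{\bar r_j^2}\sum_l
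\frac{|X_l|^2}{\upsilon_l}\,\E|\langle P_Su_l,u_j\rangle_H|^2,
\qquad\sum_l\E|\langle P_Su_l,u_j\rangle_H|^2=\bar r_j .
\]
The same holds for $U'_j$, with $S'$ and $\bar r'_j$, conditionally on $(X,t)$.
Hence $\widehat g_j$ and $\widehat\lambda_j$ are unbiased for $\lambda_j\beta_j$
and $\lambda_j$. Minkowski's inequality bounds $\E Y^4$ and $\E X(t)^4$ by $C$.
By the Cauchy--Schwarz inequality the two variances are therefore at most
$C\upsilon_j/(n\bar r_j)$ and $C\upsilon_j/(n\bar r'_j)$. As
$\lambda_j\ge\upsilon_j/d$, we have for $|j|<m$
\[
|\widehat\beta_j-\beta_j|\le\frac d{\upsilon_j}
\bigl(|\widehat g_j-\lambda_j\beta_j|+|\beta_j|\,|\widehat\lambda_j-\lambda_j|\bigr).
\]
It remains to use $|\beta_j|^2\le\rho/\gamma_j$ and
$\sum_{|j|\ge m}\omega_j|\beta_j|^2\le\rho\,\omega_m/\gamma_m$.
\end{proof}

\paragraph{Proof of the random walk formula.}
Let $\upsilon_j=e^{-2\tau|j|}$. The function
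\[
\bl(z)=2e^{-\tau/2}\sin(z/2)\,
\exp\Bigl(\sum_{j\ge1}\frac{e^{-j\tau}\cos(jz)}{j\cosh(j\tau)}\Bigr)
\]
is analytic for $|\Im z|<2\tau$ and real on the real axis. It satisfies
$\bl(z+2\pi)=-\bl(z)$, and its zeros are simple and form the set $2\pi\Z$. The
expansion $\log|2\sin((t-iy)/2)|=y/2-\sum_{j\ge1}e^{-jy}\cos(jt)/j$, valid for
$y>0$, gives
\[
\log|\bl(t-i(\tau+y))|^2=G(t,y),\qquad|y|<\tau,
\]
with $G$ from \eqref{defG}. In particular $|\bl|=1$ on the lines $\Im z=\pm\tau$.

For a set $S=\{t_1,\dots,t_k\}$ put $B(z)=\prod_l\bl(z-t_l)$ and expand
$B(t-i\tau)=\sum_{\nu\in\Z+k/2}a_\nu e^{i\nu t}$. Then $\sum_\nu|a_\nu|^2=1$. Let
$N_S$ be a random variable with $P(N_S=\nu)=|a_\nu|^2$. Parseval's identity gives
\begin{equation}\label{mgf}
\E e^{2yN_S}=\int_\T\exp\Bigl(\sum_{l=1}^kG(t-t_l,y)\Bigr)dt,\qquad|y|<\tau .
\end{equation}

\begin{proof}[Proof of Theorem \ref{walk}]
By reflection in the lines $\Im z=\pm\tau$, the function $\bl$ extends
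meromorphically with period $4i\tau$. Its poles are simple and form the set
$2i\tau+2\pi\Z+4i\tau\Z$. Write $\bl(z)=\sum_{\nu\in\Z+1/2}\bl_\nu e^{i\nu z}$ for
$|\Im z|<2\tau$. Integrating $\bl(z)e^{-i\nu z}$ around the rectangle
$[-\pi,\pi]\times[0,4\tau]$ shows that $(1-e^{4\tau\nu})\bl_\nu$ is a constant
multiple of $e^{2\tau\nu}$. So for a single point $N_S$ has the law \eqref{step}.
In general
\[
a_\nu=\sum_{\nu_1+\dots+\nu_k=\nu}\ \prod_l\bl_{\nu_l}e^{\tau\nu_l}e^{-i\nu_lt_l}.
\]
For independent uniform points the terms of this sum are orthogonal. Hence
$\E|a_\nu|^2=P(W_k=\nu)$, and Lemma \ref{blaschke} gives
\begin{equation}\label{annealed}
r_j^\un(k)\asymp\E e^{-4\tau(j-W_k)_+}\quad(j\ge0),\qquad\text{while}\qquad
\E e^{2yW_k}=e^{kL^\un(y)}.
\end{equation}

Put $F_k(x)=P(W_k\ge x)$. From \eqref{step} we get $F_1(x)\asymp e^{-2\tau x_+}$
on the real line. Conditioning on $W_{k-1}$ then gives
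$F_k(x-h)\le Ce^{2\tau h}F_k(x)$ for all real $x$ and all $h\ge0$. Therefore
\[
F_k(j)\le\E e^{-4\tau(j-W_k)_+}\le\sum_{h\ge1}e^{-4\tau(h-1)}F_k(j-h)\le CF_k(j),
\]
so that $r_j^\un(k)\asymp F_k(j)$. For $k\ge2$ this implies
$F_{k-1}(j)\ge\upsilon_j/C$. Conditioning on one step now yields
\[
F_k(j)\le P(W_1>j)+CF_{k-1}(j)\,\E[e^{2\tau(W_1)_+};W_1\le j]
\le C(1+j)F_{k-1}(j).
\]
Thus $\bar r_j\le C\gamma_j\bar r_j'$ for the uniform scheme, and the result
follows from Theorems \ref{lower} and \ref{upper}.
\end{proof}

\paragraph{Technical assertions.}
\begin{lem}\label{tv}
Consider two vertices of the box \eqref{box} that differ only in coordinate
$j$. The total variation distance between the corresponding laws of the data
is at most $Cb_j\{n\upsilon_jr_j^\bullet(k)\}^{1/2}$. Here $\bullet=*$ for an
arbitrary sequential scheme and $\bullet=\un$ for the uniform scheme.
\end{lem}

\begin{proof}
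Let $\mathcal F_i$ be generated by the auxiliary randomness and the data of the
first $i$ curves. The data are a fixed function of the complete sample and the
auxiliary randomness. For one complete observation, the likelihood ratio of
$\theta$ against $0$ is
$\mathcal L=\exp\{Y\xi(\theta)/\sigma^2-\xi(\theta)^2/(2\sigma^2)\}$. Hence, for
every $\mathcal F_n$-measurable $\psi$ with values in $[0,1]$,
\[
\frac{\partial}{\partial\theta_j}\E_\theta\psi=\E_\theta\Bigl[\psi\sum_{i=1}^nZ_i\Bigr],
\qquad Z_i=\E_\theta[\xi_i(h_j)\epsilon_i/\sigma\mid\mathcal F_i].
\]
Here we used that later data are conditionally independent of curve $i$ given
$\mathcal F_i$. The $Z_i$ are martingale differences. It therefore suffices to
show $\E_\theta Z_i^2\le Cr_j^\bullet(k)$ throughout the box, and then to
integrate over $\theta_j$.

Condition on $\mathcal F_{i-1}$ and drop the index $i$. The response and the
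readings are linear functionals of the Gaussian pair $(\xi,\epsilon)$, each
selected as a function of the preceding values. By induction over the readings,
the conditional law of $(\xi,\epsilon)$ is the same as if the realized set $S$
had been fixed in advance. Put $\theta^\perp=\theta-P_S\theta$ and
$v=\sigma^2+\|\theta^\perp\|_H^2$. Gaussian conditioning gives
$\bar\epsilon:=\E_\theta[\epsilon\mid\mathcal F_i]=\sigma(Y-\xi(P_S\theta))/v$ and
\[
Z=\xi(P_Sh_j)\,\frac{\bar\epsilon}\sigma
+\langle\theta^\perp,h_j\rangle_H\Bigl(\frac{\bar\epsilon^2}{\sigma^2}-\frac1v\Bigr).
\]
By Jensen's inequality $\E_\theta\bar\epsilon^4\le3$. Since
$\theta_j^2\le\rho\upsilon_j\le\rho\Lambda r_j(S)$, we also have
\[
|\langle\theta^\perp,h_j\rangle_H|\le|\theta_j|+\|\theta\|_H\|P_Sh_j\|_H
\le Cr_j(S)^{1/2}.
\]
It remains to bound the fourth moment of $M=\xi(P_Sh_j)$.

In the uniform scheme, $M$ given $S$ is centered Gaussian with variance at most
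$2r_j(S)$. Hence $\E_\theta[Z^2\mid S]\le Cr_j(S)$, and we average over $S$.

For a sequential scheme consider first $\theta=0$. Then $Y$ is independent of
$\xi$, and $M$ is the terminal value of a martingale indexed by the readings.
Its increments are conditionally Gaussian, and their conditional variances add
up to $\|P_Sh_j\|_H^2\le2r_j^*(k)$. So $\E_0e^{xM}\le\exp\{x^2r_j^*(k)\}$ for real
$x$, which gives $\E_0M^8\le Cr_j^*(k)^4$. For $\theta$ in the box,
$\E_0\mathcal L^2=(1-2\|\theta\|_H^2/\sigma^2)^{-1/2}\le\sqrt2$. The
Cauchy--Schwarz inequality yields $\E_\theta M^4\le Cr_j^*(k)^2$, and so
$\E_\theta Z^2\le Cr_j^*(k)$.
\end{proof}

\begin{lem}\label{blaschke}
Let $\upsilon_l=e^{-2\tau|l|}$. For $j\ge0$ and a finite nonempty $S$ put
$T_j=\E e^{-4\tau(j-N_S)_+}$. Then $r_j(S)^{1/2}\le T_j^{1/2}+\upsilon_j$.
Moreover $r_j(S)\asymp T_j$, with constants depending only on $\tau$.
\end{lem}

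\begin{proof}
Let $f$ be $2\pi$-periodic and analytic on the closed strip $|\Im z|\le\tau$.
The quantity $\|f\|_\partial^2=\int_\T(|f(t-i\tau)|^2+|f(t+i\tau)|^2)\,dt$ lies
between $\|f\|_H^2$ and $2\|f\|_H^2$. For $\nu\in\Z+k/2$ define
\[
c_\nu^\pm(f)=\int_\T\frac fB(t\pm i\tau)\,e^{-i\nu(t\pm i\tau)}dt,\qquad
D(f)^2=\sum_\nu|c_\nu^-(f)-c_\nu^+(f)|^2e^{-2\tau|\nu|}.
\]
By the residue theorem $D(f)$ depends only on the values of $f$ on $S$. Since
$|B|=1$ on both boundary lines, Parseval's identity gives
$D(f)\le\sqrt2\|f\|_\partial\le2\|f\|_H$. The choice $f=P_Se_j$ shows that
$\upsilon_jD(e_j)^2\le4r_j(S)$.

Conversely, write $c^\pm_\nu=c_\nu^\pm(e_j)$ and
\[
F(z)=\sum_{\nu\ge0}c_\nu^-e^{i\nu z}+\sum_{\nu<0}c_\nu^+e^{i\nu z}.
\]
This function is analytic on the closed strip, because $e_j/B$ is analytic near
both boundary lines. Thus $f=e_j-BF$ is periodic and analytic, and it equals
$e_j$ on $S$. On the lower line we have
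$f/B=\sum_{\nu<0}(c_\nu^--c_\nu^+)e^{i\nu z}$. On the upper line we have
$f/B=\sum_{\nu\ge0}(c_\nu^+-c_\nu^-)e^{i\nu z}$. Hence
$\|f\|_\partial=D(e_j)$, and \eqref{defr} gives $r_j(S)\le\upsilon_jD(e_j)^2$.

On the lower line $1/B=\overline B$, so
$c_\nu^-=e^{\tau(j-\nu)}\overline{a_{j-\nu}}$ and
$\upsilon_j\sum_\nu|c_\nu^-|^2e^{-2\tau|\nu|}=T_j$. On the upper line
$|e_j/B|^2=\upsilon_j$, so
$\upsilon_j\sum_\nu|c_\nu^+|^2e^{-2\tau|\nu|}\le\upsilon_j^2$. The triangle
inequality now yields
\[
r_j(S)^{1/2}\le T_j^{1/2}+\upsilon_j,\qquad T_j^{1/2}\le2r_j(S)^{1/2}+\upsilon_j .
\]
Finally $\upsilon_j^2\le\Lambda\upsilon_jr_j(S)$. This gives $T_j\le Cr_j(S)$ for
all $j$. It also gives $r_j(S)\le4T_j$ for $j\ge j_0$, where $j_0$ is the first
index with $\Lambda\upsilon_{j_0}\le1/4$. For $j<j_0$ use $r_j(S)\le1$ and
$T_j\ge T_{j_0}\ge\upsilon_{j_0}/(4\Lambda)$.
\end{proof}

\subsection{Proofs of Section 4}
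For $x>0$ let $j_n(x)=\lceil x^{1/(2a)}m_n\rceil$, so that
$\upsilon_{j_n(x)}=n^{-x+o(1)}$. Theorems \ref{pred} and \ref{deriv} rest on the
following lemma.

\begin{lem}\label{cut}
Assume \eqref{scale} and write $\vartheta=\vartheta^\bullet$.
\begin{itemize}
\item[(A)] If $x>\vartheta$ and $j=j_n(x)$, then $n\upsilon_jr_j^\bullet(k)\to0$.
\item[(B)] If $x<\vartheta$, then
$\min_{0\le j\le j_n(x)}\bar r'_j\ge n^{\vartheta-1-o(1)}$. Here $\bar r'_j$
refers to a cluster scheme with sufficiently small $h=h(n)$ if $\bullet=*$ and
$a\le1/2$, and to the uniform scheme otherwise.
\end{itemize}
For $\bullet=\un$ and $a<1/2$ it suffices that $2\le k=o(m_n)$.
\end{lem}

\begin{proof}[Proof of Theorems \ref{pred} and \ref{deriv}]
Let $x>\vartheta$ and $j=j_n(x)$. By (A) and \eqref{two},
$R^\bullet(n,k)\ge(\rho-o(1))\,\omega_j/\gamma_j$.

Now let $x<\vartheta$ and $m=j_n(x)$. Since $\bar r_j\ge\bar r'_j$, part (B) and
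Theorem \ref{upper} give
\[
R^\bullet(n,k)\le\rho\,\omega_m/\gamma_m
+n^{-\vartheta+o(1)}\max_{j\le m}\omega_j/\upsilon_j .
\]
For prediction the right-hand side is $n^{-x+o(1)}$. For derivatives its last
term is $n^{x-\vartheta+o(1)}$, which is negligible against the first. In both
bounds let $x\to\vartheta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{cut}]
Put $Q(z)=\tau|z|^{2a}$, so that $\upsilon_l=e^{-2Q(l)}$. For $a<1/2$, the
substitution $l=xw^{2a}/\Ba$ and an integration by parts give
\[
I_0(x)=\frac{2x}{\Ba}\int_0^1\frac{w^{2a-1}}{\sqrt{1-w^2}}\,dw=x .
\]
The function $I_c(x)$ is jointly continuous, nondecreasing in $x$, and
homogeneous of degree one in $(c,x)$.

In all cases $\vartheta=1/2$ at $c=0$, and $\vartheta\to1/2$ as $c\to0$. When
$\vartheta=1/2$, part (B) follows from $r_j(S)\ge\upsilon_j/\Lambda$. Part (A)
for $c=0$ follows from the case $c>0$ by monotonicity in $k$. When
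$\vartheta=1$, part (A) follows from $r_j(S)\le1$. We may therefore assume $c>0$
in Steps 1, 2, 3 and 5, and $\vartheta<1$ when proving (A).

\medskip\noindent\emph{Step 1: $a=1/2$.}
For $0\le y<\tau$ we have $e^{-4\tau z_+}\le e^{-2yz}$ for real $z$, and
$G(t,y)\le G(0,y)$. Lemma \ref{blaschke}, \eqref{mgf} and \eqref{annealed} give
\[
r_j^\bullet(k)\le C\exp\{kL^\bullet(y)-2jy\}.
\]
A value of $y$ with $\tau(1+cL^\bullet(y))<x(\tau+y)$ proves (A).

For (B) write $L=L^\bullet$. Let $N=W_{k-1}$ in the uniform scheme, and let
$N=N_{S'}$ in the cluster scheme with $kh\to0$. In both cases
$\bar r_j'\ge P(N\ge j)/C$. Moreover $k^{-1}\log\E e^{2yN}\to L(y)$ for
$0<y<\tau$; for the cluster this follows from \eqref{mgf} and the continuity of
$G$. Tilt the law of $N$ by $e^{2yN}$. Since $L$ is differentiable, Chernoff's
bound shows that $N/k\to L'(y)/2$ in probability under the tilted law.
Consequently
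\begin{equation}\label{ld}
P(N\ge kz)\ge\exp\{k(L(y)-yL'(y)-o(1))\}\qquad\text{for }z<L'(y)/2 .
\end{equation}
By \eqref{step}, $L(y)\ge L^\un(y)\to\infty$ as $y\to\tau$. So the infimum
defining $\vartheta$ is attained at some $y_0\in[0,\tau)$. Note also that
$j_n(x)/k\to x/(2\tau c)$.

If $y_0>0$, then $cL'(y_0)=\vartheta/\tau$ and
$c(L(y_0)-y_0L'(y_0))=\vartheta-1$, so \eqref{ld} gives (B). If $y_0=0$, then
$\vartheta=1$, and $cL'(y)\ge cL'(0)\ge1/\tau$ for all $y\in(0,\tau)$ by
convexity. Now (B) follows from \eqref{ld} by letting $y\to0$.

\medskip\noindent\emph{Step 2: $a<1/2$, $\bullet=*$, part (B).}
For real $l>0$ define $z_l>0$ by $2Q(z_l)=\Ba l$. For real $z$ put
\[
V_k(z)=\int_0^kA(|z|/z_l)\,dl,\qquad\text{so that}\qquad
2Q(z)-2V_k(z)=I_k(2Q(z)).
\]
Let $\Phi$ be a polynomial of degree at most $k-2$. There is a measure $\mu$ on
$\{0,h,\dots,(k-2)h\}$ with $\mu(e_l)=\Phi((e^{ilh}-1)/(ih))$ for all $l$. By
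\eqref{defr} and dominated convergence,
\begin{equation}\label{poly}
\liminf_{h\to0}\bar r'_j\ge\upsilon_j|\Phi(j)|^2\Big/\sum_l\upsilon_l|\Phi(l)|^2 .
\end{equation}
Let $D=\lfloor\sqrt k\rfloor$ and $M=\lfloor(k-2)/D\rfloor$, and let
$\mathsf T_D$ be the Chebyshev polynomial of degree $D$. Take for $\Phi(z)$ the
product of $\mathsf T_D(z/z_{bD})$ over those $b\in\{1,\dots,M\}$ with
$z_{bD}<j$. We have $|\mathsf T_D(w)|\le e^{DA(|w|)}$ for real $w$, and
$\mathsf T_D(w)\ge e^{DA(w)}/2$ for $w\ge1$. As $A(|z|/z_l)$ is nonincreasing in
$l$ and $(M+1)D\ge k-1$, it follows that
\[
\log|\Phi(z)|\le V_k(z),\qquad\log|\Phi(j)|\ge V_{k-1}(j)-V_D(j)-M\log2 .
\]
By homogeneity $I_k(w)\ge w/2$ for $w\ge Ck$. So the denominator in
\eqref{poly} is at most $\sum_le^{-I_k(2Q(l))}=n^{o(1)}$. For $j\le j_n(x)$ we
also have $V_D(j)\le V_D(j_n(x))=o(\log n)$. Hence, for small enough $h$ and
uniformly in these $j$,
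\[
\bar r'_j\ge e^{-I_{k-1}(2Q(j))}n^{-o(1)}\ge n^{-I_c(x)-o(1)}\ge n^{\vartheta-1-o(1)}.
\]

\medskip\noindent\emph{Step 3: $a<1/2$, $\bullet=*$, part (A).}
Let $|S|\le k$, and let $\mu$ be a measure on $S$ with
$\sum_l\upsilon_l|\mu(e_l)|^2=1$. Then $|\mu(e_l)|\le e^{Q(l)}$. We claim that,
uniformly in $S$ and $\mu$,
\begin{equation}\label{bw}
\log|\mu(e_j)|\le V_k(j)+o(\log n),\qquad j=j_n(x).
\end{equation}
By \eqref{defr} this gives $n\upsilon_jr_j^*(k)\le n^{1-x-I_c(x)+o(1)}\to0$.

Since $\vartheta<1$, we have $I_c(\vartheta)>0$ and so $x>\vartheta>\Ba c$. Thus
for large $n$ we can write $j=z_k(\zeta_0+\zeta_0^{-1})/2$, where $\zeta_0$
converges to a limit in $(0,1)$. Consider
\[
\mathcal R(w)=\int\frac{\mu(dt)}{1-e^{it-w}}.
\]
This function has at most simple poles, all in $iS+2\pi i\Z$. It equals
$\sum_{l\ge0}\mu(e_l)e^{-lw}$ for $\Re w>0$ and $-\sum_{l<0}\mu(e_l)e^{-lw}$ for
$\Re w<0$. Hence $|\mathcal R(w)|\le E(|\Re w|)$, where
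$E(\alpha)=\sum_{l\ge0}e^{Q(l)-\alpha l}$.

Put $\alpha_0=Q'(z_k)$ and let $0<z\le z_k$. By concavity,
$Q(l)-lQ'(z)\le Q(z)-zQ'(z)=(1-2a)Q(z)$ for $l\ge0$. For $l\ge Cz_k$ we also
have $Q(l)-lQ'(z)\le-\alpha_0l/2$. Therefore
\begin{equation}\label{Ebound}
\log E(Q'(z))\le(1-2a)Q(z)+O(\log k),\qquad0<z\le z_k .
\end{equation}
The derivative $Q'$ is odd and locally integrable. On the unit disc define
\[
\Psi(\zeta)=\int_\T\frac{e^{i\phi}+\zeta}{e^{i\phi}-\zeta}\,Q'(z_k\cos\phi)\,d\phi .
\]
This function is real on the real diameter. The boundary function
$Q'(z_k\cos\phi)-\alpha_0\cos\phi$ has the sign of $\cos\phi$ and is
antisymmetric under $\phi\mapsto\pi-\phi$. Comparing the Poisson kernel at
$\phi$ and $\pi-\phi$ shows that $\Re\Psi(\zeta)$ has the sign of $\Re\zeta$ and
that $|\Re\Psi(\zeta)|\ge\alpha_0|\Re\zeta|$. Thus $\Psi(iy)=i\psi(y)$ with a real
odd function $\psi$, and $\psi'\ge\alpha_0$ by the Cauchy--Riemann equations.
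Since $\int_0^1|e^{i\phi}-iy|^{-1}dy\le C\log(2/|\cos\phi|)$, we have
\begin{equation}\label{psi}
\int_0^1\psi(y)\,dy\le Cz_k^{2a-1}=o(1).
\end{equation}

Fix a real $t$ and put $F(\zeta)=\mathcal R(\Psi(\zeta)+it)$. The poles of $F$
are simple and lie at points $iy$ with $\psi(y)\in S-t+2\pi\Z$. The Green
function of the disc at the pair $(\zeta_0,iy)$ is
\[
g(y)=\frac12\log\frac{1+\zeta_0^2y^2}{\zeta_0^2+y^2}.
\]
It is even, and on $[0,1]$ it decreases from $\log(1/\zeta_0)$ to $0$ with
bounded derivative. At most $k(1+\psi(y)/\pi)$ poles have modulus less than $y$.
By \eqref{psi} the sum of $g$ over all poles is therefore at most
\[
k\int_0^1\bigl(1+\psi(y)/\pi\bigr)|g'(y)|\,dy=k\log(1/\zeta_0)+o(k).
\]
Apply the Poisson--Jensen inequality to $F$ at $\zeta_0$, on discs whose radii
tend to one. We have $|\mathcal R(w)|\le C_\mu(1+1/|\Re w|)$, so
$\log|F(\zeta)|-\log(1/|\Re\zeta|)$ is bounded above. This justifies the reverse
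Fatou lemma. Also $\Re\Psi$ has radial limit $Q'(z_k\cos\phi)$ whenever
$\cos\phi\ne0$. With \eqref{Ebound} we obtain, uniformly in $t$, $S$ and $\mu$,
\[
\log|F(\zeta_0)|\le(1-2a)J+k\log(1/\zeta_0)+o(k),\qquad
J=\int_\T\mathsf P(\phi)\,Q(z_k\cos\phi)\,d\phi,
\]
where $\mathsf P$ is the Poisson kernel at $\zeta_0$.

The product $(j-z_k\cos\phi)\mathsf P(\phi)$ does not depend on $\phi$, and
$Q'(z_k\cos\phi)$ has mean zero. Since $zQ'(z)=2aQ(z)$, it follows that
$j\Psi(\zeta_0)=2aJ$. Fourier inversion on the line $\Re w=\Psi(\zeta_0)$ now gives
\[
\log|\mu(e_j)|\le j\Psi(\zeta_0)+\sup_t\log|\mathcal R(\Psi(\zeta_0)+it)|
\le J+k\log(1/\zeta_0)+o(k).
\]
Finally, $A(|z|/z_l)$ is the restriction to the real line of the Green function
$g_l$ of $\mathbb C\setminus[-z_l,z_l]$ with pole at infinity. The function
$\int_0^kg_l\,dl-kg_k$ is bounded and continuous on $\mathbb C$. It is harmonic
off $[-z_k,z_k]$ and equals $Q$ on that interval. Composing it with
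$\zeta\mapsto z_k(\zeta+\zeta^{-1})/2$ shows that its value at $j$ is $J$. That
is, $V_k(j)=J+k\log(1/\zeta_0)$, which proves \eqref{bw}.

\medskip\noindent\emph{Step 4: $a<1/2$, $\bullet=\un$, $k=o(m_n)$.}
Only (A) remains. Let $x>1/2$, $j=j_n(x)$ and $\varepsilon,\delta\in(0,1)$.
Define $z>0$ by $2Q(z)=\varepsilon\log n$ and put $\alpha=Q'(z)$. Then
$\alpha\to0$, $k\alpha=o(\log n)$ and $2j\alpha\le C_\varepsilon\log n$. By
concavity $\upsilon_l\ge n^{-\varepsilon}e^{-2\alpha|l|}$ for all $l$.

Use Lemma \ref{blaschke} and \eqref{defG} with $\alpha$ in place of $\tau$, and
take $y=(1-\delta)\alpha$. The first inequality of that lemma involves no
constant depending on $\alpha$. Together with \eqref{defr} and \eqref{mgf} it gives
\[
r_j^\un(k)\le\upsilon_j\,n^\varepsilon e^{2\alpha j}\cdot
2\bigl(e^{kL^\un(y)-2jy}+e^{-4\alpha j}\bigr).
\]
The maximum principle gives $|\bl|\le1$ on the strip $|\Im z|\le\alpha$. Since
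$G$ is odd in $y$, it follows that $G(t,y)\ge0$. Moreover
$G(t,y)\le y+4y\sum_{l\ge1}e^{-l\delta\alpha}\le\alpha+4/\delta$ and
$\int_\T G(t,y)\,dt=y$. Hence $0\le L^\un(y)\le C_\delta\alpha$, and
\[
n\upsilon_jr_j^\un(k)\le n^{1-2x+\varepsilon+\delta C_\varepsilon+o(1)}.
\]
Choosing first $\varepsilon$ and then $\delta$ small proves (A).

\medskip\noindent\emph{Step 5: $a>1/2$.}
Here $k$ and $j_n(x)$ are $o(\log n)$. Write $w=e^{it}$. It suffices to prove
(A) for $\bullet=*$.

Let $|S|=k$ and $K=\lfloor k/2\rfloor$. Interpolate $w^{j+K}$ on $S$ by Newton's
formula. Its divided differences of order $l$ are bounded by $\binom{j+K}l$. So
the absolute values of the coefficients of the interpolating polynomial add up
to at most $\sum_l\binom{j+K}l2^l=3^{j+K}$. Division by $w^K$ gives an
interpolant of $e_j$ with frequencies in $[-K,K]$. By \eqref{defr},
\[
n\upsilon_jr_j^*(k)\le n\upsilon_j^2\,9^{j+K}/\upsilon_K=n^{1-2x+c^{2a}+o(1)},
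\]
which proves (A).

In (B) the case $j=0$ is clear. For $j\ge1$ put
$K=\min(j,\lfloor(k-1)/2\rfloor)$. Let $\mu(f)$ be the divided difference of
$w^{K-1}f$, in the variable $w$, at the first $2K$ uniform points. Then
$\mu(e_l)=0$ for $|l|<K$, and otherwise
$|\mu(e_l)|\le\binom{|l|+K-1}{2K-1}\le2^{|l|+K}$. Since
$\upsilon_{K+l}\le\upsilon_K\upsilon_l$ for $l\ge0$, we get
$\sum_l\upsilon_l|\mu(e_l)|^2\le C16^K\upsilon_K$. The value $\mu(e_j)$ is the sum
of all monomials of degree $j-K$ in the nodes. These monomials are orthonormal,
so $\E|\mu(e_j)|^2\ge1$. Hence, for $j\le j_n(x)$,
\[
\bar r_j'\ge n^{-o(1)}\upsilon_j/\upsilon_K\ge n^{\min(0,\,c^{2a}-x)-o(1)}
\ge n^{\vartheta-1-o(1)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{fine}]
Write $\ell=\log n$ and $m=\lceil m_n\rceil$, so that $\upsilon_m\le1/n$. Theorem
\ref{lower} and $r_j^\bullet(k)\le1$ show that $R^\bullet(n,k)$ is at least of
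order $\ell/n$.

(i) Use the cluster scheme with $kh\to0$. By \eqref{mgf}, for every real $z$,
\[
\E e^{2zN_{S'}/k}\to\int_\T e^{z\,\partial_yG(t,0)}dt .
\]
So $2N_{S'}/k$ converges in law to $\partial_yG(t,0)$ with $t$ uniform. This
continuous function of $t$ has maximum $1/(\tau c^*)$, while
$2m/k\to1/(\tau c)<1/(\tau c^*)$. Hence $\liminf P(N_{S'}\ge m)>0$. By Lemma
\ref{blaschke} the $\bar r'_j$ with $j\le m$ are bounded away from zero, and
Theorem \ref{upper} gives a risk of order $\ell/n$.

(ii) By \eqref{annealed}, $2\E W_1=(L^\un)'(0)=1$ and
$4\operatorname{Var}W_1=(L^\un)''(0)=\tau\kappa^2$. The steps have exponential
moments near zero. The moderate deviation theorem (Dembo and Zeitouni, 1998,
Theorem 3.7.1) therefore gives
\[
P\bigl(W_k-k/2\ge z\sqrt{\operatorname{Var}W_k}\bigr)=e^{-(1+o(1))z^2/2}
\qquad\text{if }z\to\infty,\ z=o(\sqrt k).
\]
Hence $P(W_k\ge j)=\ell^{-v^2/2+o(1)}$ uniformly for $|j-m_n|\le2\sqrt\ell$. For
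$j\le k/2$ this probability is bounded away from zero by the central limit
theorem. There are $\ell^{1/2+o(1)}$ indices between $k/2$ and $m$, so Theorem
\ref{walk} gives
\[
nR^\un(n,k)\le C\ell+\ell^{(1+v^2)/2+o(1)}.
\]
This settles the case $v<1$ and the upper bound for $v\ge1$.

For the lower bound put $m_0=m_n-\{2p+(1+v^2)/2\}(\log\ell)/(2\tau)$. In the
infimum of Theorem \ref{walk}, any index at most $m_0$ makes the first term at
least of order $\ell^{(1+v^2)/2}/n$. For any larger index, the sum contains the
terms with $m_0-\sqrt\ell\le j<m_0$. These contribute $\ell^{(1+v^2)/2+o(1)}/n$.
\end{proof}

\end{document}
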